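# Tracking Bellman Updates for Wasserstein Distributionally Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous methods for Markov decision processes (MDPs) change the value vector one entry at a time. We ask how quickly the Wasserstein distributionally robust Bellman update of a state can be refreshed after such a change. Consider $S$ states, $A$ actions, $N$ sampled kernels, and the order-$q$ Wasserstein distance built on the $L_q$ norm, and ignore factors polynomial in the bit length. Recomputing the update takes time $NAS$. We refresh it in amortized time $A$ for $q=1$, $NA$ for $q=\infty$, and $NAS^{1/3}$ for each fixed rational $1<q<\infty$. Preprocessing takes time $NAS$ in the first two cases and $NAS^{4/3}$ in the third. For these intermediate $q$, if the samples may also be edited, the problem is equivalent to dynamic counting of points in halfplanes. With fixed samples, lowering the exponent $1/3$ at the same preprocessing cost would beat the $n^{4/3}$ bound for Hopcroft's point–line incidence problem.

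## 1 Introduction

Distributionally robust MDPs treat the transition kernel as random and guard against errors in its distribution (Xu and Mannor, 2010). In the Wasserstein model, this distribution ranges over a ball around $N$ sampled kernels (Yang, 2017; Grand-Clément and Kroer, 2021). Yu et al. (2023) compute the Bellman update of one state in time $\tilde O(NAS)$ for $q\in\{1,2,\infty\}$, which is about the time needed to read that state's data.

Many algorithms do not present a wholly new value vector at each step. Prioritized sweeping, for example, changes the value of one state and then needs the new Bellman residuals to select the next (Moore and Atkeson, 1993). In a classical MDP, linearity lets each residual be refreshed in time $O(A)$ instead of $O(AS)$ (van Seijen and Sutton, 2013). In the Wasserstein model, one changed value can alter all $NAS$ entries of nature's optimal response. Does the saving of a factor $S$ survive?

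It does for $q=1$ and $q=\infty$. In between, we save a factor $S^{2/3}$ and identify the obstacle to saving more. The table omits factors polynomial in the bit length, and its times per change are amortized.

| | Preprocessing per state | Refreshing one state | Refreshing all states |
|---|---|---|---|
| Recomputation (Yu et al., 2023) | none | $NAS$ | $NAS^2$ |
| $q=1$ | $NAS$ | $A$ | $AS$ |
| rational $1<q<\infty$ | $NAS^{4/3}$ | $NAS^{1/3}$ | $NAS^{4/3}$ |
| $q=\infty$ | $NAS$ | $NA$ | $NAS$ |

Our main contribution concerns $1<q<\infty$. We represent each successor state by a point in the plane, so that nature empties exactly the successors below a line. This reduces the update to halfplane counting. We then prove a converse: Bellman values alone reveal the number of points in any halfplane, even with one action, one sample, a fixed radius, and only two changing values.

We also show that polynomial dependence on $S$ can be avoided if the error may be a fixed fraction of the loss that nature inflicts. Finally, under the orthogonal vectors hypothesis, the factor $A$ is needed for every $q$, and the factor $N$ for every $q>1$. These conditional lower bounds treat each factor separately.

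Sections 2 and 3 give background. Section 4 decomposes the update, Section 5 gives the data structures, and Section 6 gives the lower bounds. Proofs are in Appendix A.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The all-ones vector is $\boldsymbol e$, and the probability simplex in $\mathbb R^S$ is $\Delta_S$. The exponent $q\ge1$ is a fixed rational number or $\infty$, and constants may depend on it. For $1<q<\infty$, let $q^*=q/(q-1)$.

## 2 Related Work

Ho et al. (2018, 2026) develop fast Bellman updates for ambiguity sets around one kernel. Yu et al. (2023) treat $N$ kernels by a nested bisection, which Proposition 4.1 adapts. These methods take the whole value vector as new input. Recent strongly polynomial bounds for robust policy iteration (Asadi et al., 2026; Zhong and Ye, 2026) concern the total cost of solving the model at a fixed discount factor. We know of no earlier study of Wasserstein Bellman updates under single-entry changes.

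The closest data structures are the search trees of Duchi et al. (2008), for projection onto an $L_1$ ball after sparse changes, and of Namkoong and Duchi (2016), for a $\chi^2$ ball around the uniform distribution. In both cases, one sorted order determines which coordinates vanish. Our structures for $q\in\{1,\infty\}$ are routine uses of that idea. For intermediate $q$ and a nonuniform center, the relevant order depends on a multiplier that moves with the value vector.

We use the range searching structure of Matoušek (1993), the dynamization of Bentley and Saxe (1980), and expansions on dyadic scales in the manner of Greengard and Rokhlin (1987). Hopcroft's problem asks whether any of $n$ points lies on any of $n$ lines. To our knowledge, the best exponent for it is $4/3$ (Chan and Zheng, 2022). Erickson (1996) proves a matching lower bound for partitioning algorithms.

## 3 Preliminaries

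Fix a state and omit it from the notation. Action $a\in[A]$ has rewards $\boldsymbol r_a\in\mathbb R^S$ and sampled transition vectors $\hat{\boldsymbol p}^1_a,\dots,\hat{\boldsymbol p}^N_a\in\Delta_S$, with mean $\bar{\boldsymbol p}_a$. For a discount factor $\lambda\in(0,1)$ and a value vector $\boldsymbol v$, let $\boldsymbol b_a=\boldsymbol r_a+\lambda\boldsymbol v$. With radius $\theta>0$, the Bellman update is (Yu et al., 2023, Proposition 4.1)

$$
\gamma^\star=\min_{\boldsymbol p^i_a\in\Delta_S}\left\{\max_{a}\frac1N\sum_{i}\boldsymbol b_a^\top\boldsymbol p^i_a\ :\ \frac1N\sum_{i,a}\|\boldsymbol p^i_a-\hat{\boldsymbol p}^i_a\|_q^q\le\theta^q\right\}.\tag{1}
$$

For $q=\infty$, the constraint is $\|\boldsymbol p^i_a-\hat{\boldsymbol p}^i_a\|_\infty\le\theta$ for all $i,a$.

All input numbers are multiples of $2^{-L}$ of magnitude at most $2^L$, where $L\ge\log_2(2NAS)$. Thus $\|\boldsymbol b_a\|_\infty\le R:=2^{L+1}$. Time counts arithmetic operations and comparisons, and $\tilde O$ hides factors polynomial in $L$. Our reductions use only numbers with $\mathrm{poly}(L)$ bits.

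**Trackers.** A *value change* replaces one entry of $\boldsymbol v$. A *kernel change* moves mass between two entries of one $\hat{\boldsymbol p}^i_a$. A *tracker* receives value changes online and, after each, reports $\gamma^\star$ within $2^{-L}$. A *full tracker* accepts both kinds of change. It has *cost* $(P,U)$ if preprocessing and any $T$ changes take total time $\tilde O(P+TU)$. All trackers we construct are deterministic.

**Halfplane counters.** A *counter* maintains a multiset of planar points under insertions and deletions, and reports how many lie in a query open halfplane. Coordinates and coefficients are $B$-bit integers. It has *cost* $n^\kappa$ if any $T$ operations, starting from the empty set and holding at most $n$ points, take time $Tn^\kappa\,\mathrm{poly}(B,\log n)$.

**Fact 3.1.** *There is a deterministic counter of cost $n^{1/3}$.*

Indeed, Matoušek (1993) preprocesses $n$ planar points in time $n^{4/3}\,\mathrm{polylog}\,n$ and answers counting queries in time $n^{1/3}\,\mathrm{polylog}\,n$. The logarithmic method of Bentley and Saxe (1980) supports insertions in amortized time $n^{1/3}\,\mathrm{polylog}\,n$. Deleted points go into a second structure whose count is subtracted, and both structures are rebuilt when half the stored points have been deleted.

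## 4 Decomposition of the Bellman Update

We first reduce (1) to a few function evaluations. Computing a number *to high precision* means computing it within $2^{-CL}$, for a constant $C$ prescribed in advance. For $q<\infty$, define

$$
\mathfrak D_a(\alpha)=\frac1N\sum_{i=1}^N\ \min_{\boldsymbol p\in\Delta_S}\left\{\|\boldsymbol p-\hat{\boldsymbol p}^i_a\|_q^q+\alpha\,\boldsymbol b_a^\top\boldsymbol p\right\}.\tag{2}
$$

**Proposition 4.1.** *Let $q<\infty$. Then $\gamma^\star$ can be computed within $2^{-L}$ from $O(L^2)$ high-precision evaluations of each $\mathfrak D_a$, at nonnegative rational arguments with $O(L)$ bits, and $\tilde O(A)$ further time.*

For $1<q<\infty$, one more multiplier separates the successor states. Let $\psi(c)=-(q-1)|c/q|^{q^*}$, and for $p\ge0$ let

$$
\phi(c,p)=\min_{d\ge-p}\{|d|^q+cd\}=\begin{cases}\psi(c)&\text{if }c<qp^{q-1},\\ p^q-cp&\text{otherwise.}\end{cases}\tag{3}
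$$

**Proposition 4.2.** *Let $1<q<\infty$, $\alpha\ge0$, $\hat{\boldsymbol p}\in\Delta_S$ and $\|\boldsymbol b\|_\infty\le R$. Then*

$$
\min_{\boldsymbol p\in\Delta_S}\left\{\|\boldsymbol p-\hat{\boldsymbol p}\|_q^q+\alpha\boldsymbol b^\top\boldsymbol p\right\}=\alpha\boldsymbol b^\top\hat{\boldsymbol p}+\max_{|\beta|\le\alpha R}H(\alpha,\beta),
$$

*where $H(\alpha,\beta)=\sum_j\phi(\alpha b_j-\beta,\hat p_j)$ is concave in $\beta$.*

The second branch of (3) empties a successor. It applies exactly when the point $(b_j,\,q\hat p_j^{\,q-1})$ lies on or below the line $y=\alpha x-\beta$. A value change moves only one point, although it may move the optimal line past many others.

## 5 Efficient Trackers

### 5.1 The $L_1$ norm

For $q=1$, nature moves mass only to a successor with the smallest $b_{aj}$, and each term of (2) is linear in its sample. One search tree per action suffices.

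**Theorem 5.1.** *For $q=1$, there is a full tracker of cost $(NAS,\ A)$.*

### 5.2 The $L_q$ norms with $1<q<\infty$

For $q=2$, both branches of (3) are polynomials, so $H$ is determined by six weighted sums over halfplanes. For other exponents, we approximate $\psi$ by a piecewise polynomial.

**Theorem 5.2.** *Let $1<q<\infty$ and $\kappa\ge0$. A counter of cost $n^\kappa$ yields a full tracker of cost $(NAS^{1+\kappa},\ NAS^\kappa)$.*

**Corollary 5.2.1.** *For $1<q<\infty$, there is a full tracker of cost $(NAS^{4/3},\ NAS^{1/3})$.*

A weaker accuracy requirement removes the power of $S$. Let $\gamma^0=\max_a\boldsymbol b_a^\top\bar{\boldsymbol p}_a$ be the nominal update.

**Proposition 5.3.** *Let $1<q<\infty$ and $\varepsilon\in(0,1)$. If the permitted error is $\varepsilon(\gamma^0-\gamma^\star)+2^{-L}$, there is a full tracker of cost $(NAS,\ NA/\varepsilon)$.*

### 5.3 The $L_\infty$ norm

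Here (1) splits into $NA$ continuous knapsack problems.

**Theorem 5.4.** *For $q=\infty$, there is a full tracker of cost $(NAS,\ NA)$. It reports $\gamma^\star$ exactly, using $O(NA\log(2S))$ operations per change.*

## 6 Lower Bounds

Theorem 5.2 might seem wasteful, since a tracker reports a single number and its user cannot set the multipliers $\alpha,\beta$. The next theorem shows that two entries of $\boldsymbol v$ give enough control to recover halfplane counts.

**Theorem 6.1.** *Let $1<q<\infty$. From $n$ points with $B$-bit integer coordinates, one can build in time $\tilde O(n)$ eight instances of (1) with*

$$
N=A=1,\quad S=n+3,\quad \boldsymbol r=\boldsymbol 0,\quad\lambda=\tfrac12,\quad\theta=\tfrac14,\quad L=O(B+\log n),
$$

*that have the following properties.*

1. *Given trackers for the instances, the number of points in any open halfplane with $B$-bit coefficients can be found with $O(L^2)$ value changes and $\tilde O(1)$ further time. All changes are at two fixed states.*
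2. *Deleting a point, or inserting one into a vacant slot, takes one value change and one kernel change per instance.*

Together with Theorem 5.2, this gives an equivalence that needs no hardness assumption.

**Corollary 6.1.1.** *Let $1<q<\infty$ and $\kappa\ge0$. The following are equivalent:*

- *there is a counter of cost $n^\kappa$;*
- *there is a full tracker of cost $(NAS^{1+\kappa},NAS^\kappa)$;*
- *there is a full tracker of cost $(S^{1+\kappa},S^\kappa)$ for $N=A=1$.*

In particular, the attainable exponents are the same for all rational $q\in(1,\infty)$. The next consequence uses value changes only.

**Corollary 6.1.2.** *Let $1<q<\infty$ and $0<\delta\le1/3$. A tracker of cost $(S^{4/3},S^{1/3-\delta})$ for $N=A=1$ solves Hopcroft's problem on $B$-bit integers in time $n^{1+1/(3+3\delta)}\,\mathrm{poly}(B,\log n)$.*

We turn to $N$ and $A$. The orthogonal vectors problem asks whether two families of $n$ subsets of $[D]$ contain a disjoint pair, one set from each family. The orthogonal vectors hypothesis states that no algorithm solves it in time $n^{2-\Omega(1)}\mathrm{poly}(D)$. It follows from the strong exponential time hypothesis (Williams, 2005).

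**Proposition 6.2.** *Under the orthogonal vectors hypothesis, for all constants $C,\delta>0$:*

1. *for $1\le q\le\infty$ and $N=1$, no tracker has cost $(A^CS^C,\ A^{1-\delta}S^C)$;*
2. *for $1<q\le\infty$ and $A=1$, no tracker has cost $(N^CS^C,\ N^{1-\delta}S^C)$.*

## 7 Conclusion

The $L_1$, $L_2$ and $L_\infty$ models have essentially the same running time when an update is computed from scratch. Under the hardness assumptions above, they separate when values change one at a time. Our results are asymptotic, and they do not accelerate synchronous value iteration. It remains open whether the product $NAS^{1/3}$ is optimal, and whether much longer preprocessing helps when the samples are fixed.

## A Appendix: Proofs

### A.1 Proofs of results in Section 4

We use the following standard form of ternary search.

**Lemma A.1.** *Let $g$ be concave and $\Lambda$-Lipschitz on an interval $I$, and suppose it can be evaluated within $\eta$. Then $2k+1$ evaluations give $\max_I g$ within $(2k+1)\eta+\Lambda|I|(2/3)^k$.*

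*Proof.* Evaluate $g$ at the trisection points $x_1<x_2$, and discard the outer third next to the smaller estimate. Suppose this is the left third. Then $g(x_1)-g(x_2)\le2\eta$, so concavity gives $g(x)\le g(x_1)+2\eta$ on the discarded part. The maximum over the retained interval therefore drops by at most $2\eta$. After $k$ rounds, evaluate $g$ at any remaining point. □

Thus, if $\Lambda,|I|\le2^{O(L)}$, then $O(L)$ high-precision evaluations give the maximum to high precision.

**Proof of Proposition 4.1.** Put $\Theta=\theta^q$, $\epsilon=2^{-L}$, $M=\lceil8\Theta/\epsilon\rceil$ and $\eta=\epsilon\Theta/(8R)$. For a collection $\boldsymbol p=(\boldsymbol p^i_a)$, let $\mathrm{cost}(\boldsymbol p)$ be the left side of the constraint in (1), and let $\mathrm{val}_a(\boldsymbol p)=\frac1N\sum_i\boldsymbol b_a^\top\boldsymbol p^i_a$. The minimax theorem gives

$$
f(\gamma):=\sum_a\max_{0\le\alpha\le M}\{\mathfrak D_a(\alpha)-\alpha\gamma\}=\min_{\boldsymbol p^i_a\in\Delta_S}\Big\{\mathrm{cost}(\boldsymbol p)+M\sum_a(\mathrm{val}_a(\boldsymbol p)-\gamma)_+\Big\}.
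$$

If $f(\gamma)>\Theta$, then $\gamma<\gamma^\star$, since otherwise a minimizer of (1) would show $f(\gamma)\le\Theta$.

If $f(\gamma)\le\Theta+\eta$, a minimizer on the right has cost at most $\Theta+\eta$ and satisfies $\mathrm{val}_a\le\gamma+2\Theta/M\le\gamma+\epsilon/4$ for all $a$. Move it a fraction $\eta/\Theta$ of the way toward the samples. By convexity its cost becomes at most $\Theta$, and each value rises by at most $2R\eta/\Theta=\epsilon/4$. Hence $\gamma^\star\le\gamma+\epsilon/2$.

An estimate of $f(\gamma)-\Theta$ within $\eta/2$ certifies one of these two cases. Bisection on $[-R,R]$ therefore maintains $\gamma_{\rm lo}\le\gamma^\star\le\gamma_{\rm hi}+\epsilon/2$ and finishes in $O(L)$ rounds. Each function $\mathfrak D_a(\alpha)-\alpha\gamma$ is concave and $2R$-Lipschitz, and $M,1/\eta\le2^{O(L)}$. By Lemma A.1, each round needs $O(L)$ evaluations per action. □

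**Proof of Proposition 4.2.** The unconstrained minimizer in (3) is $-\mathrm{sign}(c)|c/q|^{1/(q-1)}$. Clipping it at $-p$ gives the two branches.

Substitute $\boldsymbol d=\boldsymbol p-\hat{\boldsymbol p}$ and dualize $\boldsymbol e^\top\boldsymbol d=0$. The objective is finite and convex and the constraints are affine, so strong duality holds. This proves the identity with $\beta\in\mathbb R$. The function $H$ is concave in $\beta$, with derivative $-\sum_jd_j$ at the minimizers in (3). All $d_j$ are nonnegative for $\beta\ge\alpha R$ and nonpositive for $\beta\le-\alpha R$. Hence a maximizer lies in $[-\alpha R,\alpha R]$. □

### A.2 Proofs of results in Section 5

**Proof of Theorem 5.1.** The distance $\|\boldsymbol p-\hat{\boldsymbol p}\|_1$ is the least cost of transporting $\hat{\boldsymbol p}$ to $\boldsymbol p$ at price $2$ per unit moved. In (2), each unit therefore either stays or moves to a cheapest successor, as in Yu et al. (2023, Theorem 5.2). Averaging over the samples gives

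$$
\mathfrak D_a(\alpha)=\sum_j\bar p_{aj}\min\{\alpha b_{aj},\ 2+\alpha\min_kb_{ak}\}.
$$

For each action, keep a balanced tree ordered by $b_{aj}$, with subtree sums of $\bar p_{aj}$ and $\bar p_{aj}b_{aj}$. Finding the minimum and searching for one threshold evaluates the formula. A change affects at most two entries per tree. Proposition 4.1 completes the proof. □

**Proof of Theorem 5.2.** Fix a pair $(a,i)$ and omit its indices. The product $\boldsymbol b^\top\hat{\boldsymbol p}$ is maintained in constant time. On the ranges in Propositions 4.1 and 4.2, $H$ is $2^{O(L)}$-Lipschitz in $\beta$. By Lemma A.1, it suffices to evaluate $H$ to high precision in amortized time $\tilde O(S^\kappa)$. We may assume $\alpha>0$, since $\mathfrak D_a(0)=0$.

*Points.* Round $q\hat p_j^{\,q-1}$ to a high-precision binary number $y_j$, and represent successor $j$ by $(b_j,y_j)$. After scaling, the coordinates are $O(L)$-bit integers. Put $c_j=\alpha b_j-\beta$, and use the first branch of (3) when $y_j>c_j$. The branches agree at $q\hat p_j^{\,q-1}\in[0,q]$ and have bounded derivatives on $[-1,q+1]$. A wrong choice of branch thus costs only a constant times the rounding error.

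*Weighted sums.* The second-branch terms are determined by the sums of $\hat p_j^{\,q}$ (rounded), $\hat p_j$ and $\hat p_jb_j$ over the complement of the halfplane $y>\alpha x-\beta$.

For the first branch, replace $\psi(c)$ by zero when $|c|<2^{-CL}$, for a large constant $C$. The remaining range is covered by $O(L)$ intervals $\pm[2^k,2^{k+1})$. On an interval with midpoint $c_0$, we have $\psi(c)=\psi(c_0)(1+t)^{q^*}$ with $t=c/c_0-1$ and $|t|\le1/3$. The binomial series has bounded coefficients, so a rational polynomial of degree $O(L)$ approximates $\psi$ there to high precision. Expand this polynomial exactly in powers of $b_j$. It remains to compute $O(L^2)$ sums of the form

$$
\sum\{\,b_j^{\,l}:\ b_j\in I,\ y_j>\alpha b_j-\beta\,\},\qquad l=O(L),
$$

where $I$ is an interval.

*Counts.* The $b_j$ lie on a binary grid with $2^{O(L)}$ elements, so $I$ splits into $O(L)$ dyadic intervals of that grid. Every weight above has $O(L^2)$ binary digits. For each dyadic interval, type of weight, sign and digit position, keep a counter holding the points in that interval whose weight has that sign and a one in that position. Store only the nonempty counters.

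Each point belongs to $\mathrm{poly}(L)$ counters, and each weighted sum is recovered exactly from $\mathrm{poly}(L)$ counts. Preprocessing inserts $S$ points per pair $(a,i)$, and a change replaces at most two. This gives the stated cost. □

**Proof of Corollary 5.2.1.** Apply Theorem 5.2 to Fact 3.1. □

**Proof of Proposition 5.3.** Round each sample entry down to its leading $\lceil\log_2(1/\varepsilon)\rceil+1$ binary digits. The result satisfies $\check p_j\le\hat p_j\le(1+\varepsilon)\check p_j$ and takes $O(L/\varepsilon)$ possible values. In (1), restrict each deviation $\boldsymbol d=\boldsymbol p-\hat{\boldsymbol p}$ by $\boldsymbol d\ge-\check{\boldsymbol p}$, and call the new optimum $\gamma'$.

Dividing the optimal deviations of (1) by $1+\varepsilon$ makes them feasible for the new problem. Convexity gives

$$
\gamma^\star\le\gamma'\le\frac{\gamma^\star+\varepsilon\gamma^0}{1+\varepsilon}\le\gamma^\star+\varepsilon(\gamma^0-\gamma^\star).
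$$

The proofs of Propositions 4.1 and 4.2 and Theorem 5.2 apply to $\gamma'$, with $\check p_j$ as the second argument of $\phi$. The points now lie on $O(L/\varepsilon)$ horizontal lines. One search tree per line implements a counter with update time $\tilde O(1)$ and query time $\tilde O(1/\varepsilon)$. □

**Proof of Theorem 5.4.** The constraints decouple over $(a,i)$. For one pair, put $\underline p_j=(\hat p_j-\theta)_+$ and $c_j=\hat p_j+\theta-\underline p_j$. The feasible vectors are $\underline{\boldsymbol p}+\boldsymbol x$ with $\boldsymbol 0\le\boldsymbol x\le\boldsymbol c$ and $\boldsymbol e^\top\boldsymbol x=1-\boldsymbol e^\top\underline{\boldsymbol p}$. An optimal $\boldsymbol x$ fills the capacities in increasing order of $b_j$.

Maintain $\boldsymbol e^\top\underline{\boldsymbol p}$, $\boldsymbol b^\top\underline{\boldsymbol p}$, and a balanced tree ordered by $b_j$ with subtree sums of $c_j$ and $c_jb_j$. One descent finds the partially filled entry and the optimal value. Average these values over $i$ and maximize over $a$. □

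### A.3 Proofs of results in Section 6

**Proof of Theorem 6.1.** We first normalize a query $k_1x+k_2y>k_0$. Replacing $k_0$ by $k_0+\frac12$ preserves the count and keeps all points off the line. Keep one copy of the points for each of the eight ways to swap and negate coordinates. In one copy, the query has $k_2>0$ and $0\le-k_1\le k_2$. Finally, replace $y$ by $x+y$.

Let $W=2^{O(B+\log n)}$ be a power of two exceeding $n$, $2^{B+2}$ and a large constant. The task is now to count

$$
J=\{j:y_j>\alpha x_j-\beta\},
$$

where $1\le\alpha\le2$, $\ |x_j|,|y_j|,|\beta|\le W$, and $|y_j-\alpha x_j+\beta|>1/W$. The constants $C_1,\dots,C_4$ below are chosen in order and depend only on $q$.

*Step 1: the count is a second difference.* Put $Y=W^3$ and $\ell_j=((Y+y_j)/q)^{1/(q-1)}$. For $|t-\beta|\le1/W$, define

$$
G(t)=\sum_{j=1}^n\phi(Y+\alpha x_j-t,\ \ell_j).
$$

Throughout this interval, term $j$ is in the first branch of (3) if $j\in J$, and is affine in $t$ otherwise. Also $|\alpha x_j-t|\le4W$ and $\psi''(c)/\psi''(Y)=(c/Y)^{q^*-2}$ for $c>0$. Hence

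$$
\frac{W^2\,[G(\beta+\frac1W)-2G(\beta)+G(\beta-\frac1W)]}{\psi''(Y)}=|J|\,\big(1+O(W/Y)\big)=|J|+O(1/W).
$$

Three values of $G$, each within $W^{-C_1}$, therefore determine $|J|$.

The function $\phi(c,\cdot)$ is $|c|$-Lipschitz. We may thus round each $\ell_j$ down to $O(\log W)$ bits while using only half of this error allowance. From now on, $\ell_j$ and $G$ refer to the rounded data.

*Step 2: fixing the total mass.* Let $\bar\ell=(2Y/q)^{1/(q-1)}$, and let $K=W^{O(1)}$ be an integer with $K\ge(n+1)\bar\ell$. Add an index $0$ with $x_0=0$ and $\ell_0=2K$. For $|m|\le2K$, define

$$
V(m)=\min\{\|\boldsymbol z\|_q^q+\alpha\boldsymbol x^\top\boldsymbol z:\ \boldsymbol z\ge-\boldsymbol\ell,\ \boldsymbol e^\top\boldsymbol z=m\}.
$$

This problem is feasible, by taking $z_0=m$ and all other entries zero. Since $\boldsymbol e^\top\boldsymbol\ell\le3K$, every feasible point has $\|\boldsymbol z\|_1\le8K$. So $V$ is convex and bounded by $W^{O(1)}$ on $[-2K,2K]$, and hence $W^{O(1)}$-Lipschitz on $[-K,K]$.

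Every argument $Y+\alpha x_j-t$ lies in $(0,2Y]$, so the corresponding minimizer in (3) lies in $[-\bar\ell,0]$. The sum of these $n+1$ minimizers has magnitude at most $K$. Therefore

$$
G(t)+\phi(Y-t,\ell_0)=\min_{|m|\le K}\{V(m)+(Y-t)m\}.
$$

By Lemma A.1, it suffices to evaluate $V$ within $W^{-C_2}$ at $O(\log W)$ points of $[-K,K]$.

*Step 3: the instance.* Use successors $0,\dots,n$ and two control states, $+$ and $-$. Let $\sigma=W^{-C_3}$, where $C_3$ is a large multiple of the denominator of $q$. Set

$$
\hat p_j=\sigma\ell_j,\qquad\hat p_+=\tfrac12,\qquad\hat p_-=\tfrac12-\sigma\boldsymbol e^\top\boldsymbol\ell,\qquad b_j=\sigma^{q-1}x_j,\qquad b_\pm=w\pm u.
$$

Here $\boldsymbol v=2\boldsymbol b$, and only $u>0$ and $w$ vary during queries. Since $\hat p_\pm\ge\frac14=\theta$, the nonnegativity constraints at the control states are redundant.

Write a deviation from $\hat{\boldsymbol p}$ as $d_j=\sigma z_j$ and $d_\pm=\mp h-\sigma m/2$, where $m=\boldsymbol e^\top\boldsymbol z$. It is feasible exactly when

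$$
\boldsymbol z\ge-\boldsymbol\ell,\qquad|h+\sigma m/2|^q+|h-\sigma m/2|^q+\sigma^q\|\boldsymbol z\|_q^q\le\theta^q.\tag{4}
$$

Its objective is $\boldsymbol b^\top\boldsymbol d=\sigma^q\boldsymbol x^\top\boldsymbol z-2uh-\sigma wm$. Let $\Psi(m)$ be the minimum of $\sigma^q\boldsymbol x^\top\boldsymbol z-2uh$ subject to (4) and $\boldsymbol e^\top\boldsymbol z=m$, with value $+\infty$ if there is no feasible point. Then $\Psi$ is convex, and

$$
F(w):=\gamma^\star-\boldsymbol b^\top\hat{\boldsymbol p}=\min_m\{\Psi(m)-\sigma wm\}.\tag{5}
$$

*Step 4: recovering $V$ from $\Psi$.* Let $h(\mu,\rho)$ be the largest root of $|h+\mu/2|^q+|h-\mu/2|^q=\theta^q-\rho$, and let $h_0=h(0,0)=2^{-1/q}\theta$. By the implicit function theorem, $h$ is smooth near $(0,0)$. For small $\mu$ and $\rho\ge0$,

$$
h(\mu,\rho)=h(\mu,0)-\frac{\rho}{2qh_0^{q-1}}+O\big(\rho(\rho+|\mu|)\big).
$$

For $|m|\le2K$, every $\boldsymbol z$ feasible for $V(m)$ has $\rho=\sigma^q\|\boldsymbol z\|_q^q\le(8\sigma K)^q$. It is therefore feasible in (4), and the best choice of $h$ is $h(\sigma m,\rho)$. Take $u=qh_0^{q-1}/\alpha$. Minimizing over $\boldsymbol z$ gives

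$$
\Psi(m)=-2u\,h(\sigma m,0)+\frac{\sigma^q}{\alpha}V(m)+O\big((\sigma K)^{q+1}\big).
$$

The first term does not depend on the points and can be computed by bisection. So $\Psi(m)$ determines $V(m)$ within $O(\sigma K^{q+1})$, which is below $\frac12W^{-C_2}$ for large $C_3$. It now suffices to find $\Psi(m)$ within $W^{-C_4}$.

*Step 5: recovering $\Psi$ from the tracker.* For large $C_3$, we have $|\Psi|=O(1)$ on $[-2K,2K]$. At each $m\in[-K,K]$, it therefore has a subgradient of magnitude $O(1)\le W$. Taking $\sigma w$ equal to this subgradient in (5) shows

$$
\Psi(m)=\max_{|w|\le W/\sigma}\{F(w)+\sigma wm\}.
$$

The objective is concave and $O(1)$-Lipschitz in $w$. By Lemma A.1, we need $O(\log W)$ values of $F$, each within $W^{-C_4-1}$. Each takes two value changes, and $\boldsymbol b^\top\hat{\boldsymbol p}$ is maintained directly. Rounding $b_\pm$ changes $\gamma^\star$ by at most the rounding error, so $L=O(\log W)$ suffices. Steps 1, 2 and 5 together use $O(\log^2W)$ changes. This proves property 1.

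For property 2, represent a vacant slot by $x_j=\ell_j=0$, which contributes zero to $G$. Filling or vacating the slot changes $v_j$ and moves mass between $j$ and the state $-$. The parameters $Y,K,\sigma,L$ depend only on $n$, $B$ and $q$. □

**Proof of Corollary 6.1.1.** The first statement implies the second by Theorem 5.2, and the second implies the third. Given the third, Theorem 6.1 implements a counter of capacity $n$ with setup time $\tilde O(n^{1+\kappa})$ and amortized operation time $\tilde O(n^\kappa)$. Start with constant capacity and double it when needed. Charge each rebuilding to the insertions since the previous one. □

**Proof of Corollary 6.1.2.** Split the points into groups of size at most $g=\lceil n^{1/(1+\delta)}\rceil$. For each group, use Theorem 6.1 to count the points on both open sides of every line. A line contains a point of the group exactly when its two counts sum to less than the group size. One group takes time $\tilde O(g^{4/3}+ng^{1/3-\delta})=\tilde O(g^{4/3})$, so the total is $\tilde O(ng^{1/3})$. □

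**Proof of Proposition 6.2.** Split the first family into groups of $g=\lceil n^{1/(C+1)}\rceil$ sets. For a group $X_1,\dots,X_g$, we build at most two instances with $S=O(D)$ and $L=O(\log(nD))$. With $O(D)$ value changes, they decide whether a given set $Q$ is disjoint from some $X_i$. The supposed tracker would then solve orthogonal vectors in time

$$
(n/g)(g^C+ng^{1-\delta})\,\mathrm{poly}(D,\log n)=n^{2-\Omega(1)}\mathrm{poly}(D).
$$

All instances have zero rewards and $\lambda=\frac12$. Their successors include $[D]$ and a sink. Each of the parameters $\sigma,\theta,\xi$ is the largest power of two satisfying its stated bounds. Take $\sigma\le1/S$. The vector representing $X_i$ puts mass $\sigma$ on each element of $X_i$ and on any further states specified below. The remaining mass, which is at least $\sigma$, goes to the sink.

*Part 1.* Use one action per set, and take $\theta\le\sigma/(4S)$. Let $\boldsymbol b$ equal $-1$ on $Q$ and $0$ elsewhere. Then $\gamma^\star$ is within $\sigma/4$ of $-\sigma\min_i|X_i\cap Q|$.

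*Part 2, $q=\infty$.* Use one sample per set, and take $\theta=\sigma$. Pad the ground set with elements in no $X_i$, so that all sets $Q$ have the same size. Put $k=D-|Q|+1$, and add $k-1$ states of mass $\sigma$ to every sample. Let $\boldsymbol b$ equal $1$ on $Q$ and the added states, and $0$ on the other $k$ states. In sample $i$, nature moves mass $\theta\min\{k,\ k-1+|X_i\cap Q|\}$ from value $1$ to value $0$. Thus $\boldsymbol b^\top\bar{\boldsymbol p}-\gamma^\star$ determines the number of sets disjoint from $Q$.

*Part 2, $1<q<\infty$.* Use one sample per set, and take $\theta\le\sigma/N$. Every deviation then has entries of magnitude at most $\sigma$, so only the zero entries of a sample impose nonnegativity constraints.

Add a probe state, with mass $0$ in one instance and mass $\sigma$ in a second. Take $\xi\le\frac12$ with $(D+1)(2\xi)^{q^*-1}\le1$. Let $\boldsymbol b$ equal $1$ on $Q$, $\xi$ on the probe, and $0$ on the other $k\in[D+1]$ states. Dualizing mass conservation in each sample and applying Hölder's inequality gives

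$$
\Big(\frac{\boldsymbol b^\top\bar{\boldsymbol p}-\gamma^\star}{\theta}\Big)^{q^*}=\frac1N\sum_i\min_{0\le\mu\le1}\Big\{k\mu^{q^*}+|X_i\cap Q|(1-\mu)^{q^*}+\chi(\mu)\Big\}.
$$

Here $\chi(\mu)=(\mu-\xi)_+^{q^*}$ in the first instance and $\chi(\mu)=|\mu-\xi|^{q^*}$ in the second.

If $X_i$ meets $Q$, the choice of $\xi$ makes both convex objectives nonincreasing at $\mu=\xi$. Their minima are then attained on $[\xi,1]$, where they coincide. If $X_i$ is disjoint from $Q$, the first minimum is $0$ and the second is at least $(\xi/2)^{q^*}$. The two left sides are therefore equal when no set is disjoint from $Q$, and differ by at least $(\xi/2)^{q^*}/N$ otherwise. Precision $L=O(\log(nD))$ distinguishes these cases. □
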